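# When Self-Correcting Gossip Needs an Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** In self-correcting gossip, $n$ agents exchange binary secrets in synchronous calls. Any call is allowed, at most one transmission is faulty, and agents discard values they know to be incorrect. We ask what can be achieved if the error never occurs. Without an error, everyone can get to know that everyone is an expert if and only if $n\le 4$. With a suitably placed error this is possible for every $n$. An error also saves calls: $2n-1$ calls with one error let all agents know all secrets, whereas error-free call sequences need $\Omega(n\log n)$ calls.

## 1 Introduction

In the *gossip problem* [1, 5], each of $n$ agents starts with a secret, and two agents in a call share all the secrets they have. An agent who has every secret is an *expert*, and an agent who knows that everyone is an expert is a *super expert*. When calls are known to be reliable, making everyone an expert takes $2n-4$ calls for $n\ge4$ [1, 5]. Everyone also becomes a super expert in any schedule in which all pairs keep calling [8]. The optimal number of calls for that goal is studied in [7].

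Unreliable communication has been modelled by lost calls [2] and by unreliable agents [6]. Cignarale, van Ditmarsch, Felber, Gattinger, Rincon Galeana and Sundararajan [3] introduced *self-correcting gossip*, where one transmitted value may be flipped and agents use their knowledge to repair the damage. They regard super expertise as attainable without errors, and leave open whether a faulty call always delays it [3, Example 22]. But an error that has not occurred can still occur. Can the agents finish at all if nothing goes wrong? The closest phenomenon that we know of is due to Dwork and Moses [4], who showed that crashes discovered early can speed up simultaneous agreement. In their setting the failure-free execution is slow, but it does terminate.

In this work we answer the question in the setting of [3]: a complete network, a global clock, no commonly known schedule, and at most one error. Call an agent *exposed* if she has received an incorrect value.

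- At most four unexposed agents are super experts at any one time (Theorem 6). An error-free call sequence can make everyone a super expert if and only if $n\le4$ (Corollary 8).
- With one suitably placed error, $(n-1)^2+2$ calls make everyone a super expert, for every $n$ (Proposition 9). If all pairs keep calling, every exposed agent eventually becomes and remains a super expert (Proposition 10).
- The weaker goal that all agents know all secrets can be reached in $2n-1$ calls with an error. Without one it needs at least $\frac n2\log_{24}n$ calls (Corollary 13).

The first result corrects [3]: items 2 and 4 of its Proposition 19, which assert that all fair schedules make everyone a super expert, fail for every $n\ge5$.

## 2 Gossip with a possible transmission error

### 2.1 Structures and semantics

**Calls and call sequences.** Let $A$ be a set of $n\ge2$ agents. The secret of agent $a$, also denoted $a$, has two possible values. An *initial secret distribution* $S$ selects one value of each secret, its *correct* value.

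A call $ab$ consists of two *transmissions*: each participant sends her *holding*, a set of values, to the other. In the *faulty* call $ab^c$, the two values of secret $c$ are swapped in the set sent by $b$. In $a^cb$ they are swapped in the set sent by $a$. We say that this transmission is *corrupted on* $c$.

A *call sequence* is a finite sequence of calls of which at most one is faulty. It is *error-free* if none is. Its $t$-th call happens at *time* $t$. A *gossip state* $(S,\sigma)$ consists of an initial secret distribution and a call sequence. We write "$a$ calls $b$" regardless of the direction of the call. A *round* consists of one correct call for each pair of agents.

**Definition 1 (Views, knowledge and holdings).** These are defined together, by induction on the length of the call sequence. Initially, the view and the holding of $a$ consist of the correct value of her own secret.

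- A call not involving $a$ appends a clock tick to her view. A call involving $a$ appends her partner, the direction, and the set she receives.
- We write $(S,\sigma)\sim_a(T,\tau)$, and say that $a$ *considers* $(T,\tau)$ *possible*, if she has the same view in both states. She *knows secret* $b$ if $b$ has the same correct value in all states she considers possible.
- After a call involving $a$, her holding is the union of her old holding and the received set, minus the incorrect values of the secrets she now knows. Other calls leave her holding unchanged.

This is the semantics of [3, Definitions 4–6], stated with views and read as in the explanations and examples given there: an agent is never told whether a call is faulty, including the current call. (Taken literally, the clause for the set $**$ in Definition 4 of [3] omits this last uncertainty, and would not produce the conflicting values in Example 15 of [3].)

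**Epistemic goals.** An *expert* holds exactly one value of every secret. She is a *correct expert* if all these values are correct. An agent is a *(correct) super expert* if all agents are (correct) experts in every state she considers possible. A call sequence after which all agents are (correct) super experts is *(correct) supersuccessful*.

An infinite sequence with at most one faulty call is *fair* if every call occurs infinitely often. The protocol $\mathsf{ANY}$, which permits all calls, is (correct) supersuccessful if every fair sequence has a (correct) supersuccessful prefix.

### 2.2 Semantic results

By Definition 1, an agent's view determines her holding, correct values are never discarded, and knowledge of a secret persists. A received incorrect value is kept exactly as long as the agent does not know that secret. Every agent knows her own secret.

Let $S^{\pm b}$ be $S$ with the value of $b$ changed. Let $\mathit{cor}_b(\sigma)$ be $\sigma$ with any corruption on $b$ removed. The following is [3, Lemma 12]. We include a proof for completeness.

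**Lemma 2.** If $a$ does not hold the correct value of $b$ in $(S,\sigma)$, then $(S,\sigma)\sim_a(S^{\pm b},\mathit{cor}_b(\sigma))$.

*Proof.* We use induction on the length of $\sigma$. The base case holds because $a\ne b$. In the inductive case, the two views of $a$ agree before the last call, so we may assume that this call involves $a$ and some $p$.

If the transmission from $p$ is not corrupted on $b$, then $p$ did not hold the correct value of $b$ either. By induction her two holdings agree. If it is corrupted on $b$, all earlier calls are correct, so her two holdings differ exactly by the swap of $b$. In both cases $a$ receives the same set in the two states. ∎

Hence an agent who knows a secret holds its correct value, and nobody ever loses all values of a secret. Say that $a$ *has* $b$ if she holds some value of it, and *lacks* $b$ otherwise. The set $H_a$ of secrets that $a$ has evolves as in ordinary gossip, independently of $S$ and of the error.

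An agent is *exposed* if she has received an incorrect value, whether or not she kept it. Let $\sigma^\circ$ be $\sigma$ with its faulty call, if any, made correct. A *route* from $b$ to $y$ is a chain of transmissions from $b$ to $y$ at increasing times. Routes are *disjoint* if they share no transmission.

**Lemma 3.** Let $y$ be unexposed in $(S,\sigma)$.

1. $(S,\sigma)\sim_y(S,\sigma^\circ)$.
2. If every state that $y$ considers possible contains two disjoint routes from $b$ to $y$, then $y$ knows $b$.

*Proof.* (1) In both states $y$ receives the same secrets, with correct values only.

(2) In each such state one of the routes is uncorrupted and delivers the correct value of $b$. But $y$ has received only one value of $b$. ∎

## 3 Supersuccessful termination

### 3.1 Results without an error

The obstacle is that repeated confirmations may all go back to a single transmission.

**Example 4.** For agents $b,c,w,x,y$, consider $xy.xw.wc.cb.cw.wx.yw$. Afterwards everyone is an expert. However often $y$ now calls $x$, she will not know $b$, because the fifth call might have been $c^bw$.

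The next lemma shows that the last agent to become an expert can always imagine such a bottleneck, even if there was none.

**Lemma 5 (Hearsay).** Let $(S,\tau)$ be an error-free state in which $y$ lacks $b$ and all other agents are experts. Let $c$ be the partner of $b$ in her first call, and let $x,w$ be distinct agents outside $\{b,c,y\}$. Let $\pi$ be an error-free sequence such that

- its first call is between $y$ and one of $x,w$;
- all its later calls involving $y$ are with $x$;
- at least one of its calls does not involve $y$.

Then $y$ is not an expert in $(S,\tau.\pi.yb^b)$.

*Proof.* Let $v$ be the first agent outside $\{b,c\}$ to receive $b$ in $\tau$, say at time $s$. Then $v\neq y$. Define $\tau'$ by changing the calls after time $s$ as follows. A call within $\{b,c,v\}$ becomes $bc$. In any other call involving $b$ or $c$, that agent is replaced by $v$.

Write $H$ and $H'$ for the sets of secrets in $\tau$ and $\tau'$. At every time from $s$ on:

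1. an agent who lacks $b$ in $\tau$ has the same view in $\tau'$;
2. $H'_u\supseteq H_u$ for all $u\notin\{b,c\}$, and $H'_v\supseteq H_b\cup H_c$.

Both claims follow by induction on time. For the first, calls between agents who lack $b$ are unchanged, and such agents get no new calls. The second holds at time $s$, because $H_b=H_c$ just before it. A call within $\{b,c,v\}$ does not enlarge $H_b\cup H_c\cup H_v$. Every other call is replaced by one whose corresponding participants have at least the same secrets.

Thus $y$ has the same view after $\tau$ and $\tau'$, and $x,w$ are experts after both. Obtain $\pi'$ from $\pi$ by replacing every call not involving $y$ by $wb$. Then
$$(S,\tau.\pi)\sim_y(S,\tau'.\pi').$$

Let $\tau^*$ be $\tau'$ with the transmission to $v$ at time $s$ corrupted on $b$, and consider $(S^{\pm b},\tau^*.\pi')$. Up to and including the first call of $\pi'$, only $b$ and $c$ hold the correct value of $b$. Afterwards $x$ and $y$ call only each other. So $y$ never receives that value, and Lemma 2 gives
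$$(S^{\pm b},\tau^*.\pi')\sim_y(S,\tau'.\pi').$$

In the state on the left, $b$ has called $w$ during $\pi'$, so she holds exactly the values selected by $S^{\pm b}$. Therefore
$$(S^{\pm b},\tau^*.\pi'.yb)\sim_y(S,\tau.\pi.yb^b).$$
Hence $y$ does not know $b$ in the last state. She has received both values of $b$ and keeps both. ∎

**Theorem 6.** In any gossip state, at most four unexposed agents are super experts.

*Proof.* Being a super expert depends only on one's view. By Lemma 3(1) we may thus assume that the state $(S,\sigma)$ is error-free. Let $X$ be the set of super experts, and suppose that $|X|\ge5$.

All agents are experts after $\sigma$. Let $t$ be the last time at which some agent $y$ becomes an expert, and let $z$ be her partner in that call. Everyone outside $\{y,z\}$ is an expert before time $t$. In particular, every agent's first call is before time $t$. We are in the *one-sided case* if $z$ is already an expert before time $t$, and in the *two-sided case* otherwise. A time is *hidden from* $x$ if its call does not involve $x$.

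**Step 1.** *Every $x\in X\setminus\{y,z\}$ calls $y$ after time $t$. In the two-sided case she also calls $z$ after time $t$.*

Suppose that $x$ does not call $y$ after time $t$. Choose $u\notin\{x,y,z\}$, and put $zu$ at time $t$ and at all later times hidden from $x$. Everyone except $y$ is then an expert from time $t$ on, so the view of $x$ is unchanged. But $y$ never becomes an expert, contradicting $x\in X$. The claim about $z$ is symmetric.

**Step 2.** *Choosing an agent $x\in X$.*

Let $b$ be a secret that $y$ lacks just before time $t$, and let $c$ be the first partner of $b$. We define *candidates*, each with a *target*. In the one-sided case the candidates are the members of $X\setminus\{b,c,y\}$. There are at least two, and their target is $y$.

In the two-sided case, let $b'$ be a secret that $z$ lacks just before time $t$, and let $c'$ be the first partner of $b'$. At that moment $z$ has $b$ and $y$ has $b'$. We claim that $\{b,c\}$ and $\{b',c'\}$ are disjoint. Suppose not, and assume by symmetry that the first call of $b$ is no earlier than that of $b'$. After it, both $b$ and $c$ have $b'$. From then on, whoever has $b$ also has $b'$. This fails for $z$, which proves the claim.

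The candidates in the two-sided case are the members of $X\setminus\{y,z\}$, so there are at least three. Those outside $\{b,c\}$ get target $y$. The others lie outside $\{b',c'\}$ and get target $z$.

In both cases no target is a candidate, and each candidate calls her target at or after time $t$. Exclude the candidate whose last call with her target comes latest. In the two-sided case, also exclude the candidate whose first call with her target after time $t$ comes earliest. Let $x$ be a remaining candidate. By symmetry we may assume that her target is $y$ and that $x\notin\{b,c\}$.

Let $r$ be the last time hidden from $x$. Let $q=t$ in the one-sided case, and let $q$ be the first time after $t$ hidden from $x$ in the two-sided case. The calls that determined the exclusions are hidden from $x$. Hence all calls between $x$ and $y$ after time $t$ lie strictly between $q$ and $r$.

Now apply Step 1 to two members of $X\setminus\{x,y,z\}$. It gives at least two times after $t$ hidden from $x$ in the one-sided case, and at least four in the two-sided case. So some time hidden from $x$ lies strictly between $q$ and $r$.

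**Step 3.** *A state that $x$ cannot exclude.*

Since $n\ge5$, we can choose $w\notin\{b,c,x,y\}$. Change $\sigma$ as follows.

- In the two-sided case, put $zu$ at time $t$, for some $u\notin\{x,y,z\}$.
- Put $yw$ at time $q$, unless $x=z$. If $x=z$, keep the call between $x$ and $y$ at time $q=t$.
- Put $wb$ at all times hidden from $x$ strictly between $q$ and $r$.
- Put $yb^b$ at time $r$.

Only calls hidden from $x$ have changed. Agent $y$ makes no call after time $r$. After time $t$, every partner of $x$ is a correct expert, as in $\sigma$. So the view of $x$ is unchanged.

Lemma 5 applies to the first $r$ calls, with $\tau$ consisting of the first $q-1$. Thus $y$ is not an expert after time $r$, nor at the end. This contradicts $x\in X$. ∎

The number four cannot be lowered.

**Proposition 7.** For $n\le4$ there is an error-free correct supersuccessful call sequence.

*Proof.* Let $\rho$ be a round. We first show that it suffices to find an error-free $\sigma$ with the following property.

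$(*)$ In every error-free state that some agent considers possible in $(S,\sigma)$, all agents know all secrets.

Assume $(*)$ and fix $x$. She knows all secrets. So any state she considers possible after $\sigma.\rho$ has the form $(S,\tau.\pi)$ with $|\tau|=|\sigma|$, and she is unexposed in it. By Lemma 3(1) and $(*)$, everyone knows all secrets in $(S,\tau^\circ)$. Hence everyone has all secrets in $(S,\tau)$, and those who are unexposed there know them all and remain correct experts.

Suppose instead that $y$ is exposed in $(S,\tau)$. Then $\pi$ is error-free, and during $\pi$ agent $y$ sends $x$ no incorrect value. So by then $y$ knows the one secret affected by the error, and she too is a correct expert at the end. Thus $\sigma.\rho$ is correct supersuccessful.

For $n\le3$, take $\sigma=\rho.\rho$. Each agent can tell which pair is calling at every time, so $(*)$ follows from Lemma 3(2).

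For $n=4$, form the teams $\{a,b\}$ and $\{c,d\}$, and take
$$\sigma=ab.ab.cd.cd.ab.cd.ac.bd.\rho.\rho .$$
At times 3, 5 and 6, each participant sees that her teammate has no secret of the other team. From this, $c$ and $d$ identify the pairs at times 1 and 2, then $a$ and $b$ those at times 3 and 4, and then $c$ and $d$ the pair at time 5.

Consider an error-free state that $x$ considers possible. Its first five pairs are as in $\sigma$, so in that state every agent $y$ can identify the first four pairs. By Lemma 3(2), $y$ knows her teammate's secret.

For the secrets of the other team, it suffices that $y$ knows of two disjoint routes from that team to herself after time 4. Where necessary, these extend backwards to the owner of the secret, using a different one of that team's two opening calls for each route.

If $y=x$, or if $x$ is in the other team, two direct calls in $\rho.\rho$ provide the routes. Otherwise $x$ is the teammate of $y$. Their call at time 5 or 6 leaves both with two secrets, and both enter their next mutual call with four. So $y$ knows that both called the other team in between. This gives one direct route and one through $x$. ∎

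**Corollary 8.** An error-free supersuccessful call sequence exists if and only if $n\le4$. The same holds for correct supersuccessful sequences. For $n\ge5$, the protocol $\mathsf{ANY}$ is neither supersuccessful nor correct supersuccessful.

*Proof.* Combine Theorem 6 and Proposition 7, and note that there are fair sequences without a faulty call. ∎

The argument for [3, Proposition 19(2)] removes an agent's doubts one at a time. However, a later call in which she is not involved can bring a doubt back. Corollary 8 also separates correct super success from knowledge of all secrets by all agents, two goals that are identified in the proof of [3, Proposition 20]. By Lemma 3(2), two error-free rounds achieve the latter for every $n$.

### 3.2 Results with an error

**Proposition 9.** For every $n\ge2$:

1. some sequence of $2n-1$ calls, one of them faulty, makes all agents know all secrets;
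2. some sequence of $(n-1)^2+2$ calls, one of them faulty, is correct supersuccessful.

*Proof.* Name the agents $a,b,c_1,\dots,c_{n-2}$, and let $\beta=ab.c_1b\ldots c_{n-2}b$. Both sequences start with $ab^b.ab$, in which $a$ receives both values of $b$, and $b$ receives the incorrect one. We use two observations.

First, all agents other than $b$ have the same views in $(S,ab^b.ab)$ and $(S^{\pm b},ab.ab^b)$. This remains true while they call only each other. During that period none of them knows $b$, so they keep and pass on both values.

Second, an agent who has received both values of $b$ knows that the error has occurred and concerned $b$. She knows every other secret that she has, and learns $b$ in her next call with $b$. Likewise, from time 2 on, $b$ knows every secret that she has.

(1) Take $ab^b.ab.ac_1\ldots ac_{n-2}.\beta$. Before $\beta$, agent $a$ has all secrets and everyone except $b$ holds both values of $b$. After $\beta$, everyone has all secrets and knows them.

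(2) Let $\rho'$ be the round on $a,c_1,\dots,c_{n-2}$ in lexicographic order, and take $ab^b.ab.\rho'.\beta.\rho'$. Its length is $2+2\binom{n-1}2+(n-1)=(n-1)^2+2$. After the first $\rho'$, everyone except $b$ has all secrets and both values of $b$. Agent $b$ sees this during $\beta$, so she knows that each partner leaves the call knowing all secrets.

Now let $x\neq b$. She knows all secrets after $\beta$, and she knows that $b$ is a correct expert, having sent $b$ all secrets. Let $y\notin\{x,b\}$. In the first call between $x$ and $y$, one of them sent both values of $b$. So $x$ knows that $y$ is exposed. In their second call, which $x$ knows to be correct, $y$ sends exactly the correct values. So $x$ knows that $y$ knows $b$ and will remain a correct expert. ∎

In a fair sequence, exposure is enough.

**Proposition 10.** In a fair sequence, every agent who is exposed at some time is a correct super expert from some time on.

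*Proof.* Let $x$ receive the incorrect value of $b$. Choose a later time $t$ by which everyone has all secrets and every agent other than $b$ has called $b$ three times. Everyone then knows $b$, since at least two of three direct transmissions are correct. So all agents are correct experts from time $t$ on.

Take $n$ consecutive time intervals after $t$, in each of which $x$ calls all other agents. Consider any state that she considers possible at a time after these intervals. Since she knows $b$ and has received its other value, the error in that state also concerns $b$ and occurs by time $t$. Therefore each of her partners after time $t$ is a correct expert on entering the call.

An agent who holds the incorrect value at the start of an interval must thus get to know $b$ during that interval. This happens at most once for each of the $n-1$ agents other than $x$. So at the start of some interval nobody holds the incorrect value, and it cannot reappear. All agents are therefore correct experts in the state considered. ∎

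## 4 The number of calls needed to know all secrets

Running an ordinary gossip schedule twice creates two disjoint routes between any two agents with $O(n)$ calls. But the agents must infer such routes from their own views. We show that few calls allow only few such inferences.

### 4.1 Labels and plans

Fix an error-free state $(S,\sigma)$ and an agent $y$ involved in exactly $k\ge1$ calls. Agent $y$ and her partners are *named*. All other agents are *anonymous*.

**Labels.** We use the standard device of reading a call sequence backwards. Every agent carries a *label*, a subset of $\{1,\dots,k\}$ that is initially empty. When a call is processed, both participants get the union of their labels. If it is the $i$-th call of $y$ in the original order, her partner then also gets $i$.

By induction, the label of $v$ contains $i$ if and only if the processed calls contain a route from $v$ to $y$ that ends in the $i$-th call of $y$. In particular, the final label of $v$ lists the calls in which $y$ receives secret $v$.

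**Plans.** A *plan* is a sequence of correct calls, written in processing order, such that:

- its calls involving $y$ are those of the reverse of $\sigma$, in the same order;
- each of the $k+1$ *windows* into which these calls divide it is no longer than the corresponding window of the reverse of $\sigma$;
- its final labels are those of $\sigma$, up to a permutation of the anonymous agents.

The reverse of $\sigma$ is a plan. For plans, words such as "earlier" refer to the processing order.

A call not involving $y$ is *idle* if the two labels are equal. It is a *copy* if exactly one is empty, and the agent with the empty label is then its *receiver*. It is a *merge* if the labels are nonempty and different. A participant *grows* if her label changes.

**Lemma 11.** Some plan has no idle calls and at most $k8^k$ merges.

*Proof.* Take a plan with as few merges as possible, and delete its idle calls. Call a merge *simple* if each growing participant is anonymous and her previous call is a copy with an anonymous receiver.

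After a call between two anonymous agents, we may exchange their names in the rest of the plan. This gives a plan with the same number of merges. So when considering a growing participant of a simple merge, we can arrange that she is herself the receiver of her previous call. That copy is then her only earlier call.

*Claim 1. In a simple merge both participants grow.*

If only one grows, make her the receiver of her previous call and delete that call. The merge becomes a copy with the same result, and no other call is affected. This contradicts minimality.

*Claim 2. For given labels $P$ and $Q$, a window contains at most three simple merges of $P$ with $Q$.*

Suppose there are four. Each uses two copies as previous calls, and each copy is used in this way at most twice. So two of the merges, $m$ and a later $m'$, use four distinct copies. Make their participants the receivers of these copies. They are then four distinct agents, none of whom has any other call before her merge. Let $u,u'$ be those who get $P$, and $v,v'$ those who get $Q$, in each case in the order in which they get it.

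Let $e$ be the later of the copies to $u'$ and $v'$. Delete these two copies, and delete $m$ and $m'$. Insert $uu'$ and $uv'$ at the place of $m$. If $e$ preceded $m$, insert $uv$ at the place of $e$. Otherwise insert $uv$ directly before the other two new calls.

In either case $u$ and $v$ already have labels $P$ and $Q$ when they meet, and the other two new calls are copies. All four agents have label $P\cup Q$ from the place of $m$ until their next calls. So every remaining old call sees the same labels as before.

If $e$ preceded $m$, one call replaces $e$, and the window of $m$ loses and gains two further calls. Otherwise $e$ lies in that window, which loses at least three calls and gains three. Thus no window gets longer. We have a plan with one merge fewer, a contradiction.

*Counting.* All labels are empty in the first window. By Claim 2 there are therefore at most $3k\binom{2^k}{2}$ simple merges. Every other merge is of one of the following kinds.

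1. A named agent grows. This happens at most $k^2$ times.
2. An anonymous agent grows whose previous call is a copy to a named receiver. This happens at most $k$ times.
3. An anonymous agent grows whose previous call is a merge, necessarily with a strictly smaller result.

Take as *roots* the simple merges and those of the first two kinds. Their number is at most $\frac32k4^k+k^2+k\le2k4^k$. Give every other merge a *parent* as in item 3. Each merge has at most two children, and results of merges have between 2 and $k$ elements. So each tree has at most $2^{k-1}$ nodes, and there are at most $k8^k$ merges. ∎

### 4.2 Results and an example

**Theorem 12.** An unexposed agent who has been involved in $k\ge1$ calls knows at most $3k8^k$ secrets.

*Proof.* By Lemma 3(1) we may assume that the state $(S,\sigma)$ is error-free. Let $y$ be the agent, and take a plan as in Lemma 11. Suppose that three anonymous agents take part in no merge and have the same nonempty final label $P$. Let $b$ be any anonymous agent with final label $P$ for $\sigma$. We show that $y$ does not know $b$.

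Call the three agents $u_1,u_2,u_3$, in the order in which they get $P$. Each gets $P$ in her first call, and her later calls are copies to other agents. Let $u_1$ make the later calls of $u_3$. Then restore every window to its original length by inserting idle calls: use $u_2u_3$ at places before $u_2$ gets $P$, and $u_1u_2$ afterwards. Finally, rename the anonymous agents so that all final labels are those of $\sigma$ and $u_3$ becomes $b$.

Reversing the result gives an error-free sequence $\tau$ with $(S,\tau)\sim_y(S,\sigma)$. In $\tau$, the first call of $b$ is the copy in which she got $P$. Her label was empty before that call was processed. So no route from $b$ to $y$ starts in a later call of $\tau$.

Let $\tau^*$ be $\tau$ with the first transmission of $b$ corrupted on $b$. In $(S^{\pm b},\tau^*)$ the correct value of $b$ does not reach $y$. By Lemma 2, $(S^{\pm b},\tau^*)\sim_y(S,\tau)$. So $y$ does not know $b$.

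An anonymous agent whose secret $y$ knows must therefore have a final label that belongs to at most two merge-free anonymous agents in the plan. (The label is nonempty because $y$ has the secret.) Counting the named agents, the participants of merges, and two further agents per label, $y$ knows at most
$$(k+1)+2k8^k+2\cdot2^k\le3k8^k$$
secrets. ∎

**Corollary 13.** For $n\ge4$, the least number of calls after which all agents know all secrets lies between $2n-4$ and $2n-1$. Among error-free call sequences it is at least $\frac n2\log_{24}n$.

*Proof.* An agent who knows a secret has it, so the classical bound $2n-4$ applies [1, 5]. The upper bound is Proposition 9(1). In an error-free sequence, an agent who knows all secrets after $k$ calls satisfies $n\le3k8^k\le24^k$. Each call involves two agents. ∎

For large $n$, every shortest sequence for this goal thus contains an error. The exponential growth in Theorem 12 cannot be avoided.

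**Example 14.** Let $k\ge4$ and $h=\lfloor k/2\rfloor$. Take agents $y,p_1,\dots,p_k$. For each $h$-element set $P\subseteq\{1,\dots,k\}$, take agents $u_P,v_P$ and relays $r_{P,i}$ for $i\in P$. First $u_P$ calls $v_P$. Then $u_P$ calls one of these relays and $v_P$ calls the others. Next each $r_{P,i}$ calls $p_i$. Finally $y$ calls $p_1,\dots,p_k$. No call is faulty.

The final label of $u_P$ and $v_P$ is $P$, and no other final label contains $P$. This also holds in every state that $y$ considers possible, since her view determines the final labels. In any such state, label $P$ must first arise in a call between $u_P$ and $v_P$, from incomparable labels.

Choose $i$ in the first of these labels only, and $j$ in the second only. After that call there are routes from $u_P$ to the $i$-th call of $y$ and from $v_P$ to the $j$-th. They are disjoint, as otherwise $j$ would be in both labels. Using the call $u_Pv_P$ itself, we get two disjoint routes from each of the two agents. By Lemma 3(2), $y$ knows at least $2\binom kh$ secrets after $k$ calls.

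## 5 Discussion and conclusion

**Optimality.** We have not determined how many error-free calls are needed for all agents to know all secrets. The number lies between $\frac n2\log_{24}n$ and $n(n-1)$. Example 14 shows that a better bound on the number of secrets known after $k$ calls could only improve the constant in the lower bound.

**Unexposed agents.** Theorem 6 and Proposition 10 determine who eventually remains a super expert in a fair sequence, up to at most four agents. We do not know whether such exceptions exist for large $n$.

**Multiple errors.** If up to $f$ errors are allowed, one can ask how many must actually occur before everyone can be a super expert. For $f=1$, the answer is none if $n\le4$ and one if $n\ge5$.

**Conclusion.** With at most one error and no commonly known schedule, a detected error tells an agent that all other transmissions are correct. For five or more agents, super success is impossible unless the error occurs. For large $n$, the error also reduces the number of calls needed to know all secrets by an unbounded factor.
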